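# CONVERGENCE BEYOND THE MYSOVSKIKH THRESHOLD FOR INVERTIBLE DERIVATIVES WITH ANY MODULUS OF CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros proved that a Newton-like method without inverses converges under a $p$-Hölder condition and a Mysovskikh-type criterion $\alpha<1$. We show that this threshold can be crossed in all Banach spaces and for every $p\in(0,1]$, and indeed for every modulus of continuity. We assume that the derivative is injective at the starting point, that the approximate inverses are sufficiently accurate, and that the domain contains a specified ball. The gain is very small, but it is explicit and depends only on the modulus. For Newton's method applied to gradients of strongly convex functions on a Hilbert space, the admissible residual grows by a factor of at least $3/2$, and at least $7/4$ in the Lipschitz case. The factor $2$ cannot be reached.

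**AMS Subject Classification:** 65J15, 65H10, 47J25, 49M15

**Key Words:** Newton-like method, Mysovskikh theorem, Banach space, modulus of continuity, semilocal convergence

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be Fréchet-differentiable. We seek an isolated solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

by means of the iteration

$$x_{n+1}=x_n-G(x_n)F(x_n)\quad(n\ge0),\quad x_0\in D. \tag{1.2}$$

Here $G(x)\in L(Y,X)$ is an approximate right inverse of $F'(x)$, so no operator has to be inverted exactly.

Extending a theorem of Jerome [4], Argyros [1, Theorem 2.1] assumed that $F'$ is $p$-Hölder with constant $a$, that $\|G(x)\|\le c$, and that $\|F'(x)G(x)-I\|\le b\|F(x)\|^q$ with $q\ge p$. His convergence criterion is

$$\alpha<1,\qquad\text{where}\quad \alpha^p=b\|F(x_0)\|^q+\frac{ac^{1+p}}{1+p}\|F(x_0)\|^p. \tag{1.3}$$

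In addition, $D$ must contain a ball whose radius tends to infinity as $\alpha\to1$.

For $b=0$ and $p=1$, (1.3) is the condition $ac^2\|F(x_0)\|<2$, which goes back to Mysovskikh [6]; see also [7]. Polyak and Tremba [8] use the same condition for the undamped method. Mikheev [5] relaxed Mysovskikh's restriction for scalar equations. Affine invariant theorems [2] work with different constants. Damping and regularization [8], [9] remove the smallness condition, but they change the iteration.

We keep iteration (1.2) and assume that $F'(x_0)$ is injective. Without this assumption, (1.3) cannot in general be relaxed and the solution need not be isolated. Our results are as follows.

- For every modulus of continuity of $F'$, and in all Banach spaces, the threshold can be crossed if the defect $F'G-I$ is small enough. A ball of radius about $5c\|F(x_0)\|$ suffices (Theorem 2.1, case (B)).
- Below the threshold, a ball of radius at most $2c\|F(x_0)\|/(1-b\|F(x_0)\|^q)$ suffices (Theorem 2.1, case (A)).
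- For self-adjoint positive derivatives on a Hilbert space and a small defect, the gain is substantial (Theorem 2.3).

The optimal threshold is not determined here. Remark 2.5 bounds it from above.

## 2. Semilocal Convergence of Method (1.2)

We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls. By a *modulus* we mean a continuous, nondecreasing, subadditive function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$, normalized by $\int_0^1\omega=1$. The Hölder case is $\omega(t)=(1+p)t^p$.

The function $w(t)=\int_0^t\omega$ is convex, with $w(0)=w'(0)=0$ and $w(1)=1$. Together with subadditivity, this gives

$$w(t)<t\ \ (0<t<1),\qquad w(2t)\le4w(t),\qquad t\le w(t)\le1+3(t-1)\ \ (1\le t\le2). \tag{2.1}$$

Put $\kappa=\omega(1)-1$. The normalization gives $\kappa>0$, and integrating $\omega(1)\le\omega(t)+\omega(1-t)$ gives $\kappa\le1$. Define

$$N=2+\Big\lceil\log_2\frac1\kappa\Big\rceil,\qquad \beta=\frac{\kappa}{1000N},\qquad \varepsilon=\beta\Big(\frac{\tau}{20}\Big)^{N+1}, \tag{2.2}$$

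where $\tau\in(0,1)$ is the largest solution of $\omega(\tau)=\beta$. These numbers depend only on $\omega$.

Our main result is the following.

**Theorem 2.1.** *Assume:*

*There are $b\ge0$, $c>0$, $q>0$ and operators $G(x)\in L(Y,X)$ such that*

$$\|F'(x)G(x)-I\|\le b\|F(x)\|^q,\qquad\|G(x)\|\le c\qquad(x\in D); \tag{2.3}$$

*There are a modulus $\omega$ and numbers $\eta\in[0,1)$, $\ell>0$ such that, with $\gamma=c/(1-\eta)$,*

$$\gamma\|F'(x)-F'(y)\|\le\omega(\|x-y\|/\ell)\qquad(x,y\in D); \tag{2.4}$$

*The point $x_0\in D$ satisfies*

$$F'(x_0)\text{ is injective},\qquad f_0:=\|F(x_0)\|>0; \tag{2.5}$$

*One of the following holds:*

(A) $bf_0^q\le\eta$ *and* $h:=cf_0/\ell<1$. *In this case put $\theta=\eta+(1-\eta)w(h)/h$ and $T=\theta f_0$;*

(B) $b(4f_0)^q\le\eta\le\varepsilon$ *and* $\gamma f_0/\ell\le1+\varepsilon$. *In this case put $T=4f_0$;*

*Finally,*

$$\overline U(x_0,r)\subseteq D,\qquad r=\gamma(f_0+T). \tag{2.6}$$

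*Then all iterates (1.2) exist, lie in $\overline U(x_0,r)$, and converge to a zero $x^*\in\overline U(x_0,\gamma f_0)$ of $F$. There is no other zero in $D\cap U(x^*,\ell)$. Moreover, for all $n\ge0$,*

$$\|x_n-x^*\|\le\gamma\|F(x_n)\| \tag{2.7}$$

*and*

$$\|F(x_{n+1})\|\le b\|F(x_n)\|^{1+q}+\frac{\ell}{\gamma}\,w\Big(\frac{c\|F(x_n)\|}{\ell}\Big). \tag{2.8}$$

*Proof.* **Step 1. A branch of $F^{-1}$.** This step is the classical Hadamard–Lévy continuation argument; compare [7, Section 5.3]. Consider the convex set

$$C=\{(1-t)F(x_0)+ty:\ 0\le t\le1,\ \|y\|\le T\},$$

and let $\Omega$ be the path component of $x_0$ in $F^{-1}(C)$.

On $\Omega$ we have $\|F'G-I\|\le\eta$, so $G(F'G)^{-1}$ is a right inverse of $F'$ of norm at most $\gamma$. If $F'(x)$ is injective at some $x\in\Omega$, it is therefore invertible with $\|F'(x)^{-1}\|\le\gamma$. Then $F'(x')$ is invertible whenever $\omega(\|x-x'\|/\ell)<1$. Starting from (2.5) and moving along paths, we obtain

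$$\|F'(x)^{-1}\|\le\gamma\qquad(x\in\Omega).$$

For $y\in C$, lift the segment $F(x_0)+t(y-F(x_0))$, $0\le t\le1$, through $F$, starting at $x_0$. By the inverse function theorem, the lift exists locally and is unique. It lies in $\Omega$ and has speed at most $\gamma\|y-F(x_0)\|\le r$. Hence it stays in $\overline U(x_0,r)\subseteq D$ and has a limit there at the end of any interval of existence. It thus extends to $[0,1]$. Call its endpoint $\Phi(y)$.

The lift is compact, so it is described by finitely many local inverses of $F$. The same local inverses lift all nearby segments, so $\Phi$ is continuous. If $\pi$ is a path in $F^{-1}(C)$ starting at $x_0$, then $\pi$ and $\Phi\circ F\circ\pi$ lift the same path from the same point, and they coincide. Consequently

$$\Omega=\Phi(C)\subseteq\overline U(x_0,r),\qquad\Phi(F(x))=x\quad(x\in\Omega).$$

Write $B(y)=F'(\Phi(y))^{-1}$. Since $\Phi$ agrees locally with a local inverse of $F$,

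$$\Phi(y')-\Phi(y)=\int_0^1B(y+t(y'-y))(y'-y)\,dt\qquad(y,y'\in C). \tag{2.9}$$

Thus $\Phi$ is $\gamma$-Lipschitz. The point $x^*=\Phi(0)$ is a zero of $F$, and $\|x-x^*\|\le\gamma\|F(x)\|$ on $\Omega$.

If $z\in D$ is any zero, Taylor's formula at $x^*$ gives $\|z-x^*\|/\ell\le w(\|z-x^*\|/\ell)$. The uniqueness assertion follows from (2.1). Estimate (2.8) is Taylor's formula at $x_n$, combined with (2.3). It remains to prove that $x_n\in\Omega$ for all $n$ and that $F(x_n)\to0$.

**Step 2. One iteration.** In case (B), decrease $\ell$ until $\gamma f_0/\ell=1+\varepsilon$. This preserves (2.4) and does not affect $\Omega$.

In both cases, replace $F$ by $z\mapsto(\gamma/\ell)F(x^*+\ell z)$ and $G$ by $z\mapsto G(x^*+\ell z)/\gamma$. Rescale $T$ accordingly and keep the notation. With $\sigma=\gamma f_0/\ell$, we now have $x^*=0$ and $\|F(x_0)\|=\sigma$. The derivative $F'$ has modulus $\omega$, and for $x\in\Omega$ and $y,y'\in C$,

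$$\|G(x)\|\le1-\eta,\quad\|x\|\le\|F(x)\|,\quad\|B(y)\|\le1,\quad\|B(y)-B(y')\|\le\omega(\|y-y'\|). \tag{2.10}$$

Suppose $x_n\in\Omega$, and put $s_n=-G(x_n)F(x_n)$ and $Q_n=\eta\|F(x_n)\|+w(\|s_n\|)$. We claim that

$$Q_n\le T\quad\Longrightarrow\quad x_{n+1}\in\Omega,\quad\|F(x_{n+1})\|\le Q_n. \tag{2.11}$$

Indeed, as long as $x_n+ts_n\in D$ with $0<t\le1$, Taylor's formula gives

$$F(x_n+ts_n)=(1-t)F(x_n)+ty_t,\qquad\|y_t\|\le\eta\|F(x_n)\|+w(t\|s_n\|)/t\le Q_n.$$

These values belong to $C$, so the segment stays in $\Omega$. Since $\Omega$ lies in a closed ball contained in the open set $D$, the segment cannot leave $D$. This proves (2.11).

In case (A) we have $h=(1-\eta)\sigma$, $\theta<1$ and $T=\theta\sigma$. If $\|F(x_n)\|\le\sigma$, convexity of $w$ gives $Q_n\le\theta\|F(x_n)\|\le T$. Induction now settles case (A).

**Step 3. A sufficient condition for convergence.** In this step we use only $T\ge4$, which holds in case (B). By (2.1), (2.11) and the inequality $w((1-\eta)t)\le(1-\eta)w(t)$,

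$$x_n\in\Omega,\ \ \|F(x_n)\|\le t,\ \ 1\le t\le2\quad\Longrightarrow\quad x_{n+1}\in\Omega,\ \ \|F(x_{n+1})\|\le w(t). \tag{2.12}$$

For $x\in\Omega$, the exact Newton iterate is

$$P(x)=x-F'(x)^{-1}F(x)=\int_0^1F'(x)^{-1}\big[F'(x)-F'((1-t)x)\big]x\,dt. \tag{2.13}$$

Hence, for $x_n\in\Omega$,

$$\|P(x_n)\|\le w(\|x_n\|),\qquad\|x_{n+1}-P(x_n)\|\le\eta\|F(x_n)\|. \tag{2.14}$$

We show that it suffices to find an index $n$ and a number $\delta\in(0,1)$ with

$$x_0,\dots,x_n\in\Omega,\qquad\|x_n\|\le\delta,\qquad\|F(x_n)\|\le4,\qquad w(\delta)+4\eta<\delta. \tag{2.15}$$

Put $k=(w(\delta)+4\eta)/\delta<1$ and $m_j=\max\{\|x_j\|/\delta,\ \|F(x_j)\|/4\}$. If $x_j\in\Omega$ and $m_j\le1$, then (2.14) gives $\|x_{j+1}\|\le km_j\delta$. Thus $\|s_j\|\le2m_j\delta$, and

$$Q_j\le4m_j(\eta+w(\delta))\le4km_j\le T.$$

By (2.11), $x_{j+1}\in\Omega$ and $m_{j+1}\le km_j$. So (2.15) implies convergence.

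**Step 4. Functionals attached to a stagnating sequence.** Assume (B), and put

$$\xi=4^{N+1}\varepsilon=\beta(\tau/5)^{N+1},\qquad R=1+\xi,\qquad K=\omega(R).$$

Then $1+\kappa\le K\le3$. By (2.12) and (2.1), the points $x_0,\dots,x_N$ lie in $\Omega$ and $\|F(x_n)\|\le1+3^n\varepsilon\le R$. Hence $\|x_n\|\le R$ and $\|s_n\|\le R$ for $n\le N$.

Write $A_n=F'(x_n)$, $A_*=F'(0)$, $B_n=A_n^{-1}$ and $B_*=A_*^{-1}$. For indices in $\{0,\dots,N\}$,

$$\|A_n-A_*\|\le K,\qquad\|A_n-A_{n-1}\|\le K. \tag{2.16}$$

We shall prove that

$$\|x_N\|<1-\xi. \tag{2.17}$$

Suppose not. Put $\Delta_n=(5/\tau)^{N-n}\xi$, so that $\xi\le\Delta_n\le\tau\beta/5$. By backward induction we construct $\nu_n\in X^*$ with

$$\|\nu_n\|\le1,\qquad\nu_n(x_n)\ge1-\Delta_n\qquad(0\le n\le N) \tag{2.18}$$

and

$$\|\nu_{n+1}B_n(A_n-A_*)-K\nu_n\|\le4\beta\qquad(0\le n<N). \tag{2.19}$$

The Hahn–Banach theorem provides $\nu_N$. Given $\nu_{n+1}$, let

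$$\Lambda_t=\nu_{n+1}B_n\big[A_n-F'((1-t)x_n)\big],\qquad\text{so that}\quad\|\Lambda_t\|\le\omega(Rt).$$

The function $R\omega(Rt)-\Lambda_t(x_n)$ is continuous and nonnegative. By (2.13) and (2.14), its integral over $[0,1]$ is

$$w(R)-\nu_{n+1}(P(x_n))\le(1+3\xi)-(1-\Delta_{n+1}-\xi)\le5\Delta_{n+1}.$$

So the function is at most $\Delta_n$ at some $t\in[1-\tau,1]$. For this $t$,

$$0\le K-\omega(Rt)\le\omega(2\tau)\le2\beta,\qquad\|\Lambda_1-\Lambda_t\|\le2\beta.$$

In particular $\omega(Rt)\ge1$, and $\nu_n=\Lambda_t/\omega(Rt)$ satisfies (2.18) and (2.19).

Next we use an approximate form of a fact familiar from optimal transport [3]: a smooth 1-Lipschitz function has the same derivative at both ends of a segment along which it grows at unit rate. Let $y=F(x_n)$, and let $z\in Y$ have norm $\tau$. The points $z$ and $y+z$ belong to $C$, and (2.9), (2.10) give

$$R\ge\nu_n\big(\Phi(y+z)-\Phi(z)\big)\ge1-\Delta_n+\nu_n(B_n-B_*)z-2\tau\beta.$$

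Taking the supremum over $z$, we get

$$\|\nu_n(B_n-B_*)\|\le3\beta. \tag{2.20}$$

Set $\rho_n=\nu_nB_*\in Y^*$, so that $\|\rho_n\|\le1$. For $0\le t\le\tau/R$ we have $\|\nu_0B(tF(x_0))\|\le\|\rho_0\|+\beta$. Therefore (2.9) yields $1-\Delta_0\le\nu_0(x_0)\le\tau(\|\rho_0\|+\beta)+R-\tau$, and so

$$\|\rho_0\|\ge1-2\beta. \tag{2.21}$$

We have no bound on $\|A_n\|$, so we continue with the following operators on $Y$:

$$E_n=(A_n-A_*)B_*,\qquad V_n=A_*B_n=I-(A_n-A_*)B_n=(I+E_n)^{-1}.$$

Both $I+E_n$ and $V_n$ have norm at most $4$, and $B_*V_n=B_n$. From (2.20), and from (2.19) multiplied on the right by $B_*$, we obtain for $n<N$

$$\|\rho_nV_n-\rho_n\|\le4\beta,\qquad\|\rho_{n+1}V_n-(\rho_{n+1}-K\rho_n)\|\le4\beta. \tag{2.22}$$

Since $E_n=(I-V_n)(I+E_n)$ and $K\le3$, it follows that

$$\|\rho_nE_n\|\le16\beta,\qquad\|\rho_{n+1}E_n-K\rho_n\|\le64\beta. \tag{2.23}$$

**Step 5. A halving argument.** By (2.22), $\rho_N-K\rho_{N-1}$ has norm at most about $1$. We show that each step back along the sequence halves the first coefficient of this combination and almost preserves the bound. This will contradict $K>1$.

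For $0\le n<N$, put $\zeta_n=2^{n+1-N}$ and

$$u_n=\zeta_n\rho_{n+1}+K(1-\zeta_n)\rho_n,\qquad v_n=\zeta_n\rho_{n+1}-K\rho_n,\qquad M_n=\max\{\|u_n\|,\|v_n\|\}.$$

We have $u_{N-1}=\rho_N$, and $v_{N-1}$ is within $4\beta$ of $\nu_NB_{N-1}$. Hence $M_{N-1}\le1+4\beta$. We claim that

$$M_{n-1}\le M_n+300\beta\qquad(1\le n<N). \tag{2.24}$$

Define $\lambda_+,\lambda_-\in X^*$ by

$$\begin{aligned}2K\lambda_+&=u_n(A_{n-1}-A_*)-v_n(A_{n-1}-A_n),\\ 2K\lambda_-&=v_n(A_{n-1}-A_*)-u_n(A_{n-1}-A_n).\end{aligned}$$

By (2.16), $\|\lambda_\pm\|\le M_n$. Furthermore,

$$2K\lambda_+B_*=v_nE_n+(u_n-v_n)E_{n-1},\qquad2K\lambda_-B_*=u_nE_n-(u_n-v_n)E_{n-1}.$$

By (2.23), both $u_nE_n$ and $v_nE_n$ are within $(64\zeta_n+16K)\beta$ of $\zeta_nK\rho_n$. Since $u_n-v_n=K(2-\zeta_n)\rho_n$, the functional $(u_n-v_n)E_{n-1}$ is within $64K(2-\zeta_n)\beta$ of $K^2(2-\zeta_n)\rho_{n-1}$. These two errors add up to at most $144K\beta$. Dividing by $2K$ and using $\zeta_n=2\zeta_{n-1}$, we find

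$$\big\|\lambda_\pm B_*-\big(\zeta_{n-1}\rho_n\pm K(1-\zeta_{n-1})\rho_{n-1}\big)\big\|\le72\beta. \tag{2.25}$$

The plus sign gives $\|u_{n-1}\|\le M_n+72\beta$. For the minus sign, multiply on the right by $V_{n-1}$ and apply (2.22). This shows that $\lambda_-B_{n-1}$ is within $288\beta+4K\beta\le300\beta$ of

$$\zeta_{n-1}(\rho_n-K\rho_{n-1})-K(1-\zeta_{n-1})\rho_{n-1}=v_{n-1}.$$

As $\|\lambda_-B_{n-1}\|\le M_n$, claim (2.24) follows.

Thus $\|v_0\|\le1+300N\beta$. Using (2.21) and (2.2), we arrive at

$$1+\kappa-4\beta\le K\|\rho_0\|\le\|v_0\|+\zeta_0\le1+300N\beta+\frac\kappa2=1+0.8\,\kappa.$$

This is impossible, because $4\beta\le\kappa/500$. Hence (2.17) holds.

**Step 6. Conclusion.** Take $\delta=1-\xi$. Since $\omega(1-\xi)\ge1+\kappa-\beta$, we have

$$\delta-w(\delta)\ge\xi(\kappa-\beta)>4^{-N}\xi=4\varepsilon\ge4\eta.$$

So (2.15) holds with $n=N$, and case (B) is proved. □

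**Remark 2.2.** Let $F'$ be $p$-Hölder with constant $a>0$, where $p\in(0,1]$. Then (2.4) holds with $\omega(t)=(1+p)t^p$ and $\ell^p=(1+p)/(a\gamma)$. In (2.2) we have $\kappa=p$ and $\tau=(\beta/(1+p))^{1/p}$. Estimates (2.7) and (2.8) give R-order at least $1+\min\{p,q\}$.

(a) Take $\eta=b(4f_0)^q$. Since $\gamma f_0/\ell\le\alpha(1-\eta)^{-1-1/p}$, condition (B) holds whenever

$$\alpha\le1+\frac\varepsilon2\qquad\text{and}\qquad b(4f_0)^q\le\frac{p\,\varepsilon}{8}.$$

Under (2.5) and (2.6), this goes beyond (1.3) for every $p\in(0,1]$, with no assumption on the geometry of $X$ or $Y$. The number $\varepsilon$ is far too small for numerical use. Its role is to show that the classical threshold is not optimal for any exponent.

(b) Take $\eta=bf_0^q<1$. Then (A) is exactly the condition $\alpha<1$, and $\theta=\alpha^p$. Our radius and that of [1] are, respectively,

$$cf_0\,\frac{1+\alpha^p}{1-\eta}\qquad\text{and}\qquad cf_0\Big(1+\frac{\alpha^p}{1-\alpha^{1+p}}\Big).$$

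The first is always smaller when $b=0$. When $b>0$ it can be larger, but for fixed $\eta$ it remains bounded as $\alpha\to1$.

For gradients of convex functions, one step is enough to obtain a much larger gain. Put

$$J(\sigma)=\int_0^\sigma\frac{\omega(t)}{1+\omega(t)}\,dt.$$

**Theorem 2.3.** *Assume (2.3)–(2.6) with $T=4f_0$ and $b(4f_0)^q\le\eta$. Let $X=Y$ be a Hilbert space, and let $F'(x)$ be self-adjoint and positive semidefinite for all $x\in D$. Suppose that, for some $\sigma\in[1,2]$,*

$$\gamma f_0/\ell\le\sigma\qquad\text{and}\qquad w(\delta)+4\eta<\delta<1,\quad\text{where }\delta=J(\sigma)+\eta\sigma. \tag{2.26}$$

*Then all conclusions of Theorem 2.1 hold.*

*Proof.* Decrease $\ell$ until $\gamma f_0/\ell=\sigma$, and normalize as before. Steps 1–3 apply, and $F'(x)\ge I$ on $\Omega$.

Let $S,S'\ge I$ be self-adjoint with $\|S-S'\|\le u$. Then $S'\le(1+u)S$. Inversion reverses the order of positive operators, so

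$$S^{-1}-S'^{-1}\le\frac{u}{1+u}S^{-1}\le\frac{u}{1+u}I.$$

Exchanging $S$ and $S'$ gives $\|S^{-1}-S'^{-1}\|\le u/(1+u)$.

With $y=F(x_0)$, formula (2.9) now yields

$$\|P(x_0)\|=\Big\|\int_0^1\big[B((1-t)y)-B(y)\big]y\,dt\Big\|\le\sigma\int_0^1\frac{\omega(\sigma t)}{1+\omega(\sigma t)}\,dt=J(\sigma).$$

By (2.12) and (2.14), we have $x_1\in\Omega$, $\|F(x_1)\|\le4$ and $\|x_1\|\le\delta$. Thus (2.15) holds with $n=1$. □

**Remark 2.4.** For $b=\eta=0$, the second condition in (2.26) reduces to $J(\sigma)<1$. Jensen's inequality gives $J(\sigma)\le\sigma w(\sigma)/(\sigma+w(\sigma))$. By (2.1), the value $\sigma=3/2$ is therefore admissible for every modulus. In the Hölder case it suffices that $\sigma^p(\sigma-1)<1$, so the admissible values approach $2$ as $p\to0$.

For $p=1$ we have $J(\sigma)=\sigma-\frac12\ln(1+2\sigma)$, and $J(7/4)<0.998$. Hence, if $\varphi$ is $\mu$-strongly convex on a Hilbert space and has an $a$-Lipschitz Hessian, Newton's method converges whenever

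$$a\|\nabla\varphi(x_0)\|\le\tfrac72\,\mu^2.$$

Criterion (1.3) requires $a\|\nabla\varphi(x_0)\|<2\mu^2$. With approximate inverses and $p=1$, the second condition in (2.26) holds, for example, for $\sigma=3/2$ and $\eta\le0.03$.

**Remark 2.5.** Three examples mark the limits of these results.

(a) *Injectivity cannot be omitted.* On the Euclidean plane let $F(u,v)=u^2+v+\frac34$. Put $G(u,v)=(2u,\,1-4u^2)^{\mathsf T}$ for $|u|\le\frac12$, and $G(u,v)=(1/(2u),\,0)^{\mathsf T}$ otherwise. Then $p=1$, $a=2$, $b=0$ and $c=1$. For $x_0=(\frac12,0)$ we have $\alpha=1$, and the iterates alternate between $(\pm\frac12,0)$. The zeros of $F$ form a parabola, so starting points close to it show that the uniqueness assertion of [1, Theorem 2.1] also needs a hypothesis such as (2.5).

(b) *Some restriction on the defect is needed beyond the threshold.* On $\mathbb R$ let $F(x)=x$, $G(x)=\max\{1-|x|^q,0\}$ and $x_0=1$. Here $b=c=1$, and $a>0$ is arbitrary, so $\alpha$ can be taken arbitrarily close to $1$. The iteration never leaves $x_0$.

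(c) *The factor $2$ cannot be reached for any modulus.* On $\mathbb R$ let

$$F(x)=\int_0^x\big[1+\omega(\max\{1-|t|,0\})\big]\,dt,\qquad G=1/F'.$$

Then (2.3) and (2.4) hold with $b=\eta=0$ and $c=\ell=1$, and $F'$ is positive. For $x_0=1$ we have $\gamma f_0/\ell=2$ and $x_n=(-1)^n$. Thus, for exact inverses, the Lipschitz constant $7/2$ in Remark 2.4 cannot be raised to $4$, and Theorem 2.3 is asymptotically sharp as $p\to0$.
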